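\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Gap Between\\ Strategic and Myopic Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the members of a network decide one after another whether to adopt a product,
the outcome depends on whether they look ahead. Martin, Schoenebeck, and Wellman
showed that, with an adaptive scheduler, this dependence can be as strong as
possible. For every $\epsilon>0$ there is a game in which the best expected fraction
of adopters is $0$ for strategic agents and at least $1-\epsilon$ for myopic agents,
and another in which it is $1$ for strategic agents and at most $\epsilon$ for myopic
agents. We give a short, self-contained proof. The first game is played on a chain of
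nine-vertex cliques. The second is played on a clique with two edges removed, and
needs only four agents if private preferences are weak enough. It also works for a
scheduler that can make only credible threats.
\end{abstract}

\section{Introduction}

Many products are worth more to people whose friends use them too. A few early
decisions can then set off a \emph{cascade} that fixes the choices of a whole
network. A model of this process has to say how far ahead people think. A
\emph{myopic} agent responds to the neighbors who have already decided. A
\emph{strategic} agent also predicts what the others will do, and how they will react
to its own decision.

Martin, Schoenebeck, and Wellman~\cite{MSW} proved that replacing one kind of agent
by the other can change the best achievable adoption by almost 100\%, in either
direction. Our goal is to prove this theorem with as little computation as possible.

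\subsection{Approach}

Equilibria of cascade games are hard to work out, so we choose graphs on which crude
bounds on payoffs settle every decision that matters. In the first graph, small
cliques are linked in such a way that adoption passes forward but not backward.
Myopic agents need only one lucky clique to start a cascade. Strategic agents are
held back by a comparison inside their own clique, which is the same for every clique
and every schedule. In the second graph, the outcome is decided within two moves, and
from then on strategic agents act exactly as myopic agents would.

\subsection{Results of Martin et al.}

The original proof, which is the only earlier one we know, uses two families of
graphs. The \emph{council graph} is a large clique with many small cliques attached.
Its strategic analysis rests on a table of backward-induction payoffs, which must
then be extended to cliques of unbounded size~\cite[Lemma~5.3]{MSW}. The \emph{cloud
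graph} joins three hubs through two large sets of degree-two vertices. Its analysis
balances the sizes of these sets, solves for the behavior of each hub in two orders
of play, and bounds myopic adoption with a biased random
walk~\cite[Lemmas~6.2--6.6]{MSW}. Our proof replaces the table and its extension by
two inequalities, and it has no clouds and no random walk.

Several of our ideas come from their paper. From the council graph we take small
cliques that resist a single outside adopter, and a schedule that tries one clique
after another. From the cloud graph we take the threat of punishing the first agent
by handing the lead to a non-neighbor. Our Lemma~\ref{lem:transfer} is a general form
of an induction that they carry out on cliques~\cite[Appendix~A]{MSW}.

\subsection{Related work}

The scheduling model is due to Chierichetti, Kleinberg, and Panconesi~\cite{CKP}, who
build on Arthur~\cite{Arthur}. For myopic agents and fixed parameters, they obtain a
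linear expected number of adopters on every graph, and all but a constant number on
some graphs. Hajiaghayi, Mahini, and Sawant~\cite{HMS} allow the parameters to differ
among myopic agents. The principle that a tightly knit group can block a cascade
arriving from outside is familiar from Morris~\cite{Morris}. Our proofs use no result
from any of these papers.

\section{Model}

We use the model of~\cite{MSW}. A \emph{game} consists of a finite simple graph,
whose vertices are the agents, and parameters $0<p<1/2$ and $\pi>0$. Each agent has a
private \emph{type}, independently $Y$ with probability $p$ and $N$ otherwise. One at
a time, the agents make irrevocable public choices between $Y$ and $N$. At the end,
an agent receives $1$ for each neighbor who made the same choice, plus $\pi$ if it
chose its own type.

A \emph{situation} records who has decided and what they chose. A \emph{schedule}
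names, for each unfinished situation, the undecided agent who moves next. Schedules
may therefore be adaptive, and they are announced in advance. The types of undecided
agents are independent of the play so far.

When an agent moves, let $m_Y$ and $m_N$ count its neighbors who have already chosen
$Y$ and $N$. We say that it \emph{sees} these choices. A \emph{myopic} agent chooses
its type if $|m_Y-m_N|\le\pi$, and otherwise follows the majority that it sees. A
\emph{strategic} agent knows the game, the schedule, and the whole situation. It
maximizes its expected final payoff, given that later agents do the same, and breaks
ties in favor of its type. Backward induction thus determines its choice in every
situation.

The myopic or strategic \emph{performance} of a schedule is the expected fraction of
agents who choose $Y$ when all agents are of that kind. Given a schedule and
$x\in\{Y,N\}$, a situation is a myopic or strategic \emph{$x$-cascade} if, with agents
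of that kind, all remaining agents choose $x$ whatever their types.

\section{Roadmap of Results}

The following is the main result of~\cite{MSW}.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a game in which every schedule has strategic performance $0$ and
some schedule has myopic performance at least $1-\epsilon$.
\item[(b)] There is a game in which some schedule has strategic performance $1$ and
every schedule has myopic performance at most $\epsilon$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:chain} proves (a) and Section~\ref{sec:notch} proves (b). As in the
original proof, the graphs are connected and can be arbitrarily large, $p$ and $\pi$
can be fixed independently of $\epsilon$ in (a), and $\pi$ can be so fixed in (b). Our
examples for (b) have $\pi<1$, while the cloud graph also provides examples with
$1\le\pi<2$. Section~\ref{sec:commit}, which is not needed for the theorem, shows
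that (b) does not depend on the scheduler's power to commit.

\section{Myopic Outperforms Strategic}\label{sec:chain}

The \emph{chain} of length $L$ (Figure~\ref{fig:chain}) consists of disjoint
\emph{blocks} $B_1,\dots,B_L$. Each block is a clique of nine agents, arranged in
three rows of three, and one agent in each row is its \emph{head}. For $i<L$, the
three agents in each row of $B_i$ are joined to the head of the same row of
$B_{i+1}$. Thus every agent has eight \emph{blockmates} and at most one neighbor in
the next block.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.6]
\foreach \i in {1,2,3}{
  \draw[rounded corners,gray] (4.5*\i-.45,-.45) rectangle (4.5*\i+2.45,2.75);
  \node at (4.5*\i+1,-1) {$B_{\i}$};}
\foreach \i in {1,2}{\foreach \r in {0,1,2}{\foreach \j in {0,1,2}{
  \draw (4.5*\i+\j,\r) to[bend left=30] (4.5*\i+4.5,\r);}}}
\foreach \i in {1,2,3}{\foreach \r in {0,1,2}{
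  \filldraw (4.5*\i,\r) circle (.13);
  \foreach \j in {1,2}{\filldraw[fill=white] (4.5*\i+\j,\r) circle (.13);}}}
\end{tikzpicture}
\caption{A chain of length $3$. Heads are black. Edges inside blocks are not drawn.}
\label{fig:chain}
\end{figure}

\paragraph{Near 100\% Myopic Performance.}
Let $S$ be the following schedule.
\begin{enumerate}
\item For $i=1,\dots,L$: schedule the three heads of $B_i$ and, if they all choose
$Y$, the other six agents of $B_i$.
\item Schedule everyone who is left.
\end{enumerate}

\begin{lemma}\label{lem:chain-myopic}
If $2<\pi<3$, the myopic performance of $S$ on the chain is at least $1-1/(p^3L)$.
\end{lemma}

\begin{proof}
Say that a block \emph{succeeds} if its three heads choose $Y$. If $B_i$ succeeds,
each of its other agents in turn sees at least three $Y$s and no $N$, and chooses
$Y$. The same is then true of the heads of $B_{i+1}$. So from the first successful
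block onward, everyone chooses $Y$.

If no block before $B_i$ has succeeded, then only heads have moved, and each head of
$B_i$ sees at most one choice outside $B_i$. If these three heads have type $Y$, each
in turn sees at most one $N$ and chooses $Y$. Hence $B_i$ fails only if none of
$B_1,\dots,B_i$ has three heads of type $Y$, an event of probability $(1-p^3)^i$. The
expected number of failed blocks is at most $\sum_{i\ge1}(1-p^3)^i<1/p^3$.
\end{proof}

\paragraph{0\% Strategic Performance.}
When $p$ is small, an agent of type $N$ can ignore a lone $Y$ in its block. Knowing
this, nobody wants to be that lone $Y$.

\begin{lemma}\label{lem:chain-strategic}
Let $2<\pi<3$ and $p<(\pi-2)/56$, and fix any schedule on the chain with strategic
agents. Suppose that $v\in B_i$ is about to move, that nobody in $B_1,\dots,B_{i-1}$
has chosen $Y$, and that $y$ agents in $B_i$ have chosen $Y$. If $y=0$, or if $y=1$
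and $v$ has type $N$, then $v$ chooses $N$.
\end{lemma}

\begin{proof}
By induction on the number of undecided agents, assume the lemma for all moves after
that of $v$. (This is vacuous if $v$ moves last.) Whatever $v$ does, nobody in
$B_1,\dots,B_{i-1}$ will choose $Y$, since the first to do so would contradict the
hypothesis. So at most one neighbor of $v$ outside $B_i$ ends up at $Y$.

Let $E$ be the event that all undecided blockmates of $v$ have type $N$, so that
$\Pr(E)\ge1-8p$. If $B_i$ contains at most one $Y$ just after $v$ moves, then on $E$
the hypothesis makes these blockmates choose $N$, one after another.

Suppose that $v$ has type $N$ and $y\le1$. Choosing $Y$ pays at most $9$. Choosing
$N$ matches at least seven blockmates on $E$, so its expected payoff is at least
\[
\pi+7(1-8p)>9 .
\]

Suppose that $v$ has type $Y$ and $y=0$. If it chooses $N$, the hypothesis makes all
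its undecided blockmates choose $N$ whatever their types, so it receives at least
$8$. Choosing $Y$ matches no blockmate on $E$, so its expected payoff is at most
\[
\pi+1+8\cdot 8p<8 .
\]
In both cases $v$ chooses $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\pi=5/2$, $p=1/200$, and $L\ge1/(p^3\epsilon)$. Lemma~\ref{lem:chain-myopic}
gives the myopic bound. By Lemma~\ref{lem:chain-strategic}, under any schedule no
strategic agent is the first to choose $Y$.
\end{proof}

\section{Strategic Outperforms Myopic}\label{sec:notch}

The \emph{notched clique} has three agents $a,b,c$ and a set $K$ of $k\ge1$ further
agents. All pairs are adjacent except $\{a,b\}$ and $\{a,c\}$. For $k=1$ it is a
triangle with a pendant vertex $a$. We will take $\pi<1$, so that a myopic agent
follows any strict majority that it sees.

\paragraph{100\% Strategic Performance.}
We begin with an observation that holds in every game.

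\begin{lemma}\label{lem:transfer}
Under any schedule, a myopic $x$-cascade is a strategic $x$-cascade.
\end{lemma}

\begin{proof}
We use induction on the number of undecided agents. Let $\bar x$ be the other choice,
and let the next agent have $u$ undecided neighbors. If it were myopic it would
choose $x$ even with type $\bar x$, so $m_x>m_{\bar x}+\pi$. Choosing $x$ leaves a
myopic $x$-cascade, which is a strategic one by induction, and so pays at least
$m_x+u$. Choosing $\bar x$ pays at most $m_{\bar x}+u+\pi$, which is less.
\end{proof}

Let $T$ be the following schedule.
\begin{enumerate}
\item Schedule $a$.
\item If $a$ chose $Y$, schedule the agents of $K$, then $b$, then $c$.
\item If $a$ chose $N$, schedule $b$, then $c$, then the agents of $K$.
\end{enumerate}

\begin{lemma}\label{lem:notch-strategic}
If $\pi<\min(1,kp)$, the strategic performance of $T$ on the notched clique is $1$.
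\end{lemma}

\begin{proof}
If $a$ chooses $Y$, a myopic $Y$-cascade begins, since each later agent in turn sees
a $Y$ and no $N$. By Lemma~\ref{lem:transfer} everyone chooses $Y$, and $a$ receives
at least $k$.

If $a$ chooses $N$ and $b$ then chooses $x$, a myopic $x$-cascade begins: $c$ sees
only the choice of $b$, and each agent of $K$ in turn sees at least two choices of
$x$ and at most one other choice. By Lemma~\ref{lem:transfer}, all neighbors of $b$
copy it whichever choice it makes, so $b$ chooses its type. Thus $K$ chooses $N$ with
probability $1-p$, and the expected payoff of $a$ is at most $\pi+(1-p)k<k$.

Hence $a$ chooses $Y$ whatever its type, and everyone follows.
\end{proof}

\paragraph{Near 0\% Myopic Performance.}
A threat has no effect on myopic agents, and the graph is too dense to let the
scheduler recover from a bad start.

\begin{lemma}\label{lem:notch-myopic}
If $\pi<1$, every schedule on the notched clique has myopic performance at most $3p$.
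\end{lemma}

\begin{proof}
With probability at least $1-3p$, the first three agents to move have type $N$, and
so choose $N$. Every other agent is adjacent to at least one of these three. Each
then sees an $N$ and no $Y$ in its turn, and chooses $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take any $0<\pi<1$, any $0<p<\min(1/2,\epsilon/3)$, and any integer $k>\pi/p$. Apply
Lemmas~\ref{lem:notch-strategic} and~\ref{lem:notch-myopic}.
\end{proof}

If we take $\pi<p$, then $k=1$ is allowed, and the game has only four agents.

\section{Scheduling Without Commitment}\label{sec:commit}

A schedule is \emph{subgame-optimal} if, in every situation, the agent it selects
maximizes the expected number of $Y$s, given that the schedule is followed afterward.
Such a schedule makes only credible threats. The cloud graph argument uses
commitment. Martin et al.\ report that a more complicated construction avoids it, but
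do not present that construction~\cite[Section~8]{MSW}. The notched clique needs no
modification.

\begin{theorem}
If $\pi<\min(1,kp)$, the notched clique with strategic agents has a subgame-optimal
schedule of performance $1$.
\end{theorem}

\begin{proof}
Follow $T$ at the start, just after $a$ opens with $N$, and along the three cascades
in the proof of Lemma~\ref{lem:notch-strategic}. In all other situations, select an
optimal agent by backward induction. That proof is unaffected, so the performance is
$1$. It remains to check the selections taken from $T$.

At the start and along the two $Y$-cascades, all remaining agents choose $Y$, which
is optimal. Next, suppose that $a$ and at least one other agent have chosen $N$ and
that nobody has chosen $Y$. Since the agents other than $a$ form a clique, this is a
myopic $N$-cascade under every schedule, and hence a strategic one. So every
selection along the $N$-cascade is optimal.

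Finally, suppose that only $a$ has moved, and chose $N$. If the next agent, whoever
it is, has type $N$, then choosing $N$ starts such a cascade and earns its degree
plus $\pi$, which is more than $Y$ can pay. So with probability at least $1-p$ nobody
chooses $Y$, and no selection yields more than $p(k+2)$ expected $Y$s. Selecting $b$
yields exactly this number.
\end{proof}

\section{Conclusion}

Each direction of the gap has a short explanation. On the chain, myopic agents give
the scheduler many independent chances to start a cascade, while no strategic agent
will risk being alone in its block. On the notched clique, myopic agents give the
scheduler at most three chances, while a strategic first mover prefers leading
everyone to $Y$ to letting another agent's type decide the outcome.

\begin{thebibliography}{9}

\bibitem{Arthur}
W.~B. Arthur.
Competing technologies, increasing returns, and lock-in by historical events.
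\emph{The Economic Journal} 99(394):116--131, 1989.

\bibitem{CKP}
F.~Chierichetti, J.~Kleinberg, and A.~Panconesi.
How to schedule a cascade in an arbitrary graph.
In \emph{Proc.\ 13th ACM Conference on Electronic Commerce}, pages 355--368, 2012.

\bibitem{HMS}
M.~Hajiaghayi, H.~Mahini, and A.~Sawant.
Scheduling a cascade with opposing influences.
arXiv:1311.5925, 2013.

\bibitem{MSW}
T.~Martin, G.~Schoenebeck, and M.~P. Wellman.
Characterizing strategic cascades on networks.
In \emph{Proc.\ 15th ACM Conference on Economics and Computation}, 2014.
Numbering refers to the full version, arXiv:1310.2561.

\bibitem{Morris}
S.~Morris.
Contagion.
\emph{The Review of Economic Studies} 67(1):57--78, 2000.

\end{thebibliography}

\end{document}
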